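\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lie}{\mathrm{Lie}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\linspan}{\operatorname{span}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{One Flow to Find Them All:\\ A Short Proof of the Count of Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantities that stay constant during training record what a neural network inherits from its initialization. Marcotte, Gribonval and Peyr\'e proved that the number of independent such ``conservation laws'' is the codimension of the trace of a Lie algebra of vector fields, wherever this codimension is locally constant. Existing proofs leave the construction of the laws to the Frobenius theorem. We give a complete proof, about one page long, from the basic theory of ordinary differential equations (ODEs). First, differentiating a flow at time zero bounds the number of laws, even if they are merely differentiable. Then, the endpoint of one explicit ODE provides a family attaining the bound, as a two-line computation shows. The proof uses neither the Frobenius theorem nor the usual steps towards it: straightening of vector fields, commutation of flows, induction on the dimension, integral manifolds, or the inverse function theorem.
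\end{abstract}

\section{Introduction}

Training by gradient flow does not explore the whole parameter space of a model. Whatever the data, certain functions of the weights keep their initial value, and the trajectory is confined to their level sets. To know whether a list of such functions is complete, one has to count them. This article gives a simpler proof of the theorem that does so.

\paragraph{Conservation laws.}
The count is the main theorem of Marcotte, Gribonval and Peyr\'e \cite[Theorem 3.3]{MGP23}. Their proof applies the Frobenius theorem once to obtain the laws, and again to exclude further ones by contradiction. They later simplified it \cite[Section 2.2]{MGP25}, replacing the second application by the fact that orthogonality to a gradient is stable under Lie brackets. This is the simplest earlier proof that we know, and recent works also derive the laws from the integrability of involutive distributions \cite{NM26,Tao26}. The remaining application of the Frobenius theorem is, however, the entire existence statement, so its proof has to be counted as part of the argument.

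\paragraph{Proofs of the Frobenius theorem.}
There are three standard routes. The first straightens one vector field and proceeds by induction on the dimension \cite{Warner}. The second builds a frame with vanishing brackets, shows that the flows of this frame commute, composes them, and inverts the resulting map \cite{Lundell,Lee}. The third, which goes back to Mayer \cite{Mayer}, integrates an ODE along rays leaving a base point and checks with a linear ODE that they sweep out an integral manifold \cite[Theorem 10.9.4]{Dieudonne}. An inversion or a uniqueness argument then turns these manifolds into level sets. All three produce coordinates or integral manifolds. The count only asks for functions with gradients orthogonal to given subspaces, and we show that such functions can be written down and checked directly.

\paragraph{Ideas taken from earlier work.}
Our proof is closest to the third route. We take the rays and the comparison of two solutions of a linear ODE from \cite{Mayer,Dieudonne}, and the normalized frame from \cite{Lundell,Lee}. Labelling a point by moving it to a fixed transversal is also classical. It underlies the construction of utility functions by Hurwicz and Uzawa \cite{HU}, and in codimension one our ODE appears in the work of Hosoya \cite[Equation (8)]{Hosoya}, who uses it together with the solvability theorem for total differential equations. Our simplification is the identity \eqref{eq:key}, which verifies the laws without that theorem and without any inversion. For the upper bound we follow the plan of \cite{MGP25}, using the textbook expression of a bracket as the derivative of a pullback \cite[Chapter 9]{Lee}. Yi and You \cite{YY26} also use pullbacks, to study continuous laws.

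\subsection*{Contributions}
The purpose of the new argument is:
\begin{itemize}
\item to prove \cite[Theorem 3.3]{MGP23} in full, for any family of smooth vector fields, from the elementary facts on ODEs recalled in Section~\ref{sec:ode};
\item to reduce the existence of the laws to a single identity, \eqref{eq:key};
\item to cover merely differentiable laws at no extra cost, and to express each of them by a formula in terms of those constructed (Corollary~\ref{cor:all}).
\end{itemize}

\section{Conserved Functions and Lie Brackets}

We recall the setting of \cite{MGP23}. Throughout, $\Omega\subseteq\R^D$ is open, smooth means $\mathcal C^\infty$, and $\partial$ denotes the Jacobian matrix, so that $\partial h=(\nabla h)^\top$ for a scalar function $h$.

\subsection{Conserved functions}

Let $W$ be a set of smooth vector fields on $\Omega$. For a model with a smooth reparametrization $\phi:\Omega\to\R^d$, the relevant choice is $W_\phi\coloneqq\linspan\{\nabla\phi_1,\dots,\nabla\phi_d\}$.

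\begin{definition}
A function $h$ on an open set $U\subseteq\Omega$ is \emph{conserved through $W$} if it is constant along each solution in $U$ of $\dot\theta=\chi(\theta)$, for each $\chi\in W$. When $W=W_\phi$, it is called a \emph{conservation law of $\phi$}. Differentiable functions on $U$ are \emph{independent} if their gradients are linearly independent at every point of $U$.
\end{definition}

If $h$ is differentiable, its derivative along such a solution is $\partial h(\theta)\chi(\theta)$. Since a solution starts from every point, $h$ is conserved if and only if
\begin{equation}\label{eq:orth}
\partial h\,\chi=0\ \text{ on }U,\qquad\text{for all }\chi\in W.
\end{equation}

\begin{example}\label{ex:neuron}
A scalar linear network with one hidden neuron has $\phi(u,v)=uv$ and $\nabla\phi=(v,u)^\top$. By \eqref{eq:orth}, $v^2-u^2$ is a conservation law \cite[Example 2.8]{MGP23}.
\end{example}

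\subsection{The generated Lie algebra}

The bracket of two smooth fields is $[\chi,\xi]\coloneqq\partial\chi\,\xi-\partial\xi\,\chi$. For smooth scalar functions $f,g$, the product rule gives
\begin{equation}\label{eq:leibniz}
[f\chi,g\xi]=fg\,[\chi,\xi]+g\,(\partial f\,\xi)\,\chi-f\,(\partial g\,\chi)\,\xi .
\end{equation}
Let $\lie(W)$ be the smallest real vector space of smooth fields that contains $W$ and is closed under brackets. Its \emph{trace} at $\theta$ is the subspace
\[
L(\theta)\coloneqq\lie(W)(\theta)=\{\chi(\theta):\chi\in\lie(W)\}\subseteq\R^D .
\]

\subsection{Background on ODEs}\label{sec:ode}

Besides calculus and linear algebra, we use only the following facts \cite[Chapters II, IV and V]{Hartman}.
\begin{itemize}
\item[(F1)] Let $U\subseteq\R^D$ be open and $F:U\times\R^p\to\R^D$ be smooth. The problem $\dot z=F(z,a)$, $z(0)=\theta$ has a unique maximal solution. As a function of $(t,\theta,a)$, it is defined on an open set and is smooth.
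\item[(F2)] A linear equation $\dot J=C(t)J+c(t)$ with continuous coefficients on $[0,1]$ has only one solution with a given value $J(0)$.
\end{itemize}

\section{Conservation Laws using a Single ODE}

\subsection{Counting the laws}

Applied with $W=W_\phi$ at each $\theta_0\in\Omega$, the following statement gives \cite[Theorem 3.3]{MGP23}. It is deduced in Appendix~\ref{app:main} from the two propositions of this section.

\begin{theorem}\label{thm:main}
Suppose that $\dim\lie(W)(\theta)=k$ for all $\theta$ near $\theta_0\in\Omega$. Then $\theta_0$ has an open neighborhood $\Omega'$ carrying $D-k$ independent smooth functions conserved through $W$. No nonempty open subset of $\Omega'$ carries more than $D-k$ independent differentiable functions conserved through $W$.
\end{theorem}

The upper bound comes from the first proposition (proved in Appendix~\ref{app:orth}), which needs no assumption on the dimension. For $\mathcal C^1$ laws it is stated in \cite[Section 2.1]{MGP25}.

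\begin{proposition}\label{prop:orth}
If a differentiable function $h$ on an open set $U\subseteq\Omega$ is conserved through $W$, then $\nabla h(\theta)\perp L(\theta)$ for every $\theta\in U$.
\end{proposition}

\begin{remark}
Regularity matters here. The argument of \cite[Appendix E]{MGP23} takes $h$ of class $\mathcal C^1$ and uses that the smooth fields annihilating $h$ span $\ker\partial h$. For $\mathcal C^1$ functions this is not automatic. If $h(u,v)=v+f(u)$ with $f'$ continuous and nowhere differentiable, a smooth field $(\alpha,\beta)$ with $\alpha f'+\beta=0$ must vanish, since $f'=-\beta/\alpha$ wherever $\alpha\ne0$. The proof of Proposition~\ref{prop:orth} does not meet this difficulty.
\end{remark}

\subsection{Building the laws, with an example}\label{sec:build}

Assume the hypothesis of Theorem~\ref{thm:main}.

\paragraph{A normalized frame.}
Choose $\chi_1,\dots,\chi_k\in\lie(W)$ linearly independent at $\theta_0$, and let $B(\theta)\in\R^{D\times k}$ have columns $\chi_i(\theta)$. Number the coordinates so that the first $k$ rows of $B(\theta_0)$ are independent, and write $\theta=(P\theta,Q\theta)\in\R^k\times\R^{D-k}$. On some open neighborhood $U_0\subseteq\Omega$ of $\theta_0$, the matrix $PB$ is invertible and $\dim L=k$, so the columns of $B$ are a basis of $L$. Hence $A\coloneqq B(PB)^{-1}$ is smooth on $U_0$ and satisfies
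\begin{equation}\label{eq:frame}
\range A(\theta)=L(\theta),\qquad PA(\theta)=\mathrm I_k .
\end{equation}
Empty matrices are allowed when $k=0$ or $k=D$.

\paragraph{The ODE.}
Let $t\mapsto z(t,\theta)\in U_0$ be the maximal solution of
\begin{equation}\label{eq:ode}
\dot z=-A(z)\,P(\theta-\theta_0),\qquad z(0)=\theta .
\end{equation}
For $\theta=\theta_0$ it is constant, hence defined for all times. By (F1), $z$ is therefore defined and smooth on $[0,1]\times U_1$ for some open neighborhood $U_1\subseteq U_0$ of $\theta_0$. Since $P\dot z=-P(\theta-\theta_0)$, the first $k$ coordinates of $z$ move in a straight line and reach $P\theta_0$ at time $1$. Our laws are the other coordinates of the endpoint:
\begin{equation}\label{eq:laws}
H(\theta)\coloneqq Q\,z(1,\theta)\in\R^{D-k},\qquad\theta\in U_1 .
\end{equation}
They are conserved because a first-order displacement of $\theta$ within $L(\theta)$ has no effect on the endpoint. This is the case $t=1$ of the second proposition, proved in Appendix~\ref{app:key}.

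\begin{proposition}\label{prop:key}
For all $t\in[0,1]$ and $\theta\in U_1$,
\begin{equation}\label{eq:key}
\partial_\theta z(t,\theta)\,A(\theta)=(1-t)\,A(z(t,\theta)).
\end{equation}
\end{proposition}

\begin{example}
Return to Example~\ref{ex:neuron}, with $\theta_0=(0,1)$ and $U_0=\{v>0\}$. Then $k=1$, $A(u,v)=(1,u/v)^\top$, and on $U_1=\{v>|u|\}$ the solution of \eqref{eq:ode} is
\[
z(t,(u,v))=\Big((1-t)u,\ \sqrt{v^2-u^2+(1-t)^2u^2}\Big).
\]
Thus $H(u,v)=\sqrt{v^2-u^2}$, and the construction recovers the known law.
\end{example}

\subsection{Application: a formula for all laws}

Smooth laws are locally functions of a maximal independent family \cite[Section 2.2]{MGP25}. For the family \eqref{eq:laws} this dependence is explicit (see Appendix~\ref{app:main}). Note that $U_0$ may be chosen as small as desired.

\begin{corollary}\label{cor:all}
Every differentiable function $h$ on $U_0$ that is conserved through $W$ satisfies $h(\theta)=h(P\theta_0,H(\theta))$ for all $\theta\in U_1$.
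\end{corollary}

\section*{Conclusion}

Each half of the count follows from differentiating the solution of an ODE with respect to its starting point. The gradient structure of $W_\phi$ plays no role, so the proof applies to any dynamics described by a family of smooth vector fields. Like the original theorem, the result is local and gives no existence statement where the dimension of the trace jumps. Computing that dimension for a given architecture remains a separate, algebraic task.

\newpage
\appendix

\section{Proof of Proposition~\ref{prop:orth}}\label{app:orth}

\begin{proof}
The smooth fields $\chi$ on $\Omega$ with $\partial h\,\chi=0$ on $U$ form a vector space, which contains $W$ by \eqref{eq:orth}. It suffices to show that this space is closed under brackets.

Let $\chi,\xi$ belong to it, let $\Phi_t$ be the flow of $\chi$ in $U$, and fix $\theta\in U$. By (F1), $M(t)\coloneqq\partial\Phi_t(\theta)$ is smooth, with $M(0)=\mathrm I_D$ and $\dot M(0)=\partial\chi(\theta)$. For small $t$, the matrix $M(t)$ is invertible and $h\circ\Phi_t=h$ near $\theta$. The chain rule gives $\partial h(\Phi_t(\theta))\,M(t)=\partial h(\theta)$, and therefore
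\[
\partial h(\theta)\,M(t)^{-1}\xi(\Phi_t(\theta))=\partial h(\Phi_t(\theta))\,\xi(\Phi_t(\theta))=0 .
\]
On the left, $\partial h(\theta)$ is a fixed row vector and the other factors are smooth in $t$. Differentiating at $t=0$ yields $\partial h(\theta)\,(-\partial\chi\,\xi+\partial\xi\,\chi)(\theta)=0$, that is, $\partial h(\theta)\,[\chi,\xi](\theta)=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

\begin{proof}
For $a\in\R^k$, let $\xi_a$ be the field $\theta\mapsto A(\theta)a$ on $U_0$. By \eqref{eq:frame}, $P\xi_a=a$, hence $P\,\partial\xi_a=0$.

\emph{1st step: $[\xi_a,\xi_b]=0$ for all $a,b\in\R^k$.}
Both fields are combinations of the $\chi_i\in\lie(W)$ with smooth coefficients. By \eqref{eq:leibniz}, $[\xi_a,\xi_b](\theta)$ lies in $L(\theta)$, so it equals $A(\theta)c$ for some $c\in\R^k$. Applying $P$ gives $c=(P\,\partial\xi_a\,\xi_b-P\,\partial\xi_b\,\xi_a)(\theta)=0$.

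\emph{2nd step: Both sides of \eqref{eq:key} solve the same linear ODE.}
Fix $\theta\in U_1$ and $b\in\R^k$. Put $a\coloneqq P(\theta-\theta_0)$ and $z\coloneqq z(t,\theta)$, so that $\dot z=-\xi_a(z)$. Differentiate \eqref{eq:ode} with respect to $\theta$ in the direction $\xi_b(\theta)$. Since $P\xi_b(\theta)=b$, the vector $J(t)\coloneqq\partial_\theta z(t,\theta)\,\xi_b(\theta)$ satisfies
\[
\dot J=-\partial\xi_a(z)\,J-\xi_b(z),\qquad J(0)=\xi_b(\theta).
\]
The vector $K(t)\coloneqq(1-t)\,\xi_b(z)$ has the same initial value. As $\partial\xi_b\,\xi_a=\partial\xi_a\,\xi_b$ by the first step,
\[
\dot K=-(1-t)\,\partial\xi_b(z)\,\xi_a(z)-\xi_b(z)=-\partial\xi_a(z)\,K-\xi_b(z).
\]
By (F2), $J=K$. Since $b$ is arbitrary, this is \eqref{eq:key}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
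\emph{1st step: The $D-k$ coordinates of $H$ are conserved.}
The map $H$ is smooth on $U_1$, and \eqref{eq:key} at $t=1$ gives $\partial H\,A=0$. Each $\chi\in W$ has $\chi(\theta)\in L(\theta)=\range A(\theta)$, so \eqref{eq:orth} holds.

\emph{2nd step: They are independent.}
If $P\theta=P\theta_0$, the solution of \eqref{eq:ode} is constant and $H(\theta)=Q\theta$. The last $D-k$ columns of $\partial H(\theta_0)$ thus form the identity matrix. By continuity, $\partial H$ has rank $D-k$ on an open neighborhood $\Omega'\subseteq U_1$ of $\theta_0$.

\emph{3rd step: No independent family is larger.}
Consider independent conserved functions on an open subset of $\Omega'$ containing a point $\theta$. By Proposition~\ref{prop:orth}, their gradients at $\theta$ are linearly independent vectors of $L(\theta)^\perp$, a space of dimension $D-k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
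The solution of \eqref{eq:ode} has $\dot z\in L(z)$, so $h$ is constant along it by Proposition~\ref{prop:orth}. It starts at $\theta$ and ends at $(P\theta_0,H(\theta))$.
\end{proof}

\end{document}
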